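\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\renewcommand{\thethmnum}{\Alph{thmnum}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\wt}{\widetilde}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Stability of the Selected Indices in CUR Decompositions}
\author{Claude}
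\date{Autonomous unpublished manuscript}
\keywords{CUR Decomposition, Cross Approximation, Column Subset Selection, Volume Sampling, Sensitivity}
\subjclass[2020]{15A23, 65F55, 68W20}

\begin{document}

\begin{abstract}
We ask whether the columns and rows chosen for a CUR decomposition can be made insensitive to changes in the matrix, by an algorithm that fixes a random seed once and has no memory of earlier inputs. For every $\delta>0$ we select exactly $k$ columns and $k$ rows so that the error is within a factor polynomial in $k$ of the best rank $k$ error, and an arbitrary rank one update changes $O(k^\delta)$ indices in expectation. DEIM and pivoted QR can change every selected column. For dense noise, we show that volume sampling can be run so that the expected fraction of changed indices is at most a constant times the square root of the relative noise level. With $O(k/\eps)$ columns and rows we obtain relative error $1+\eps$ together with either $O(1)$ changes per rank one update or an optimal Lipschitz bound in the Frobenius norm.
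\end{abstract}

\maketitle

\section{Introduction}

A CUR decomposition represents a matrix through a few of its own columns and rows. The usual reason to prefer it to the truncated SVD is that the chosen indices mean something: they are genes, documents, or sensor locations \cite{MD,SE}. This advantage depends on the indices being reproducible. If correcting one record replaces the whole list of selected genes, then little can be read from the list.

Hamm and Huang \cite{HH} raised the question of whether column and row selection is stable under perturbations of the matrix and of the sampling probabilities. They gave conditions under which a perturbed procedure still produces a \emph{valid} decomposition of a rank $k$ matrix. This leaves open whether it can produce nearly the \emph{same} decomposition.

Standard pivoting methods do not. Let $D$ be a $k\times k$ diagonal matrix with distinct positive diagonal entries, let $\mathbf 1$ be the all-ones vector, and put
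\[
A=\begin{bmatrix}D&(1-t)D\end{bmatrix},\qquad \wt A=A+\begin{bmatrix}0&2tD\mathbf 1\mathbf 1^T\end{bmatrix}.
\]
For small $t>0$, each step of pivoted QR or of the Discrete Empirical Interpolation Method (DEIM) is a contest between columns $j$ and $k+j$ for some $j$. The ratio of the second score to the first is $1-t$ for $A$ and $1+t+O(t^2)$ for $\wt A$. Thus an arbitrarily small rank one update changes all $k$ columns.

Randomization removes such ties, but another difficulty remains. Independent sampling needs order $k\log k$ columns in general, so methods that use fewer make each choice depend on the earlier ones. One changed choice then perturbs all later choices, and these changes cause further ones. The problem is most severe when exactly $k$ columns are allowed, since there is no spare column to absorb a change. This article shows how to control the cascade.

\section{Main Results}

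A \emph{selector} is a randomized algorithm that returns column and row index sets $J$ and $I$, and that uses the same random seed for every input. We write $C=A(:,J)$, $R=A(I,:)$ and $U=A(I,J)$. The sets returned for a second matrix $\wt A$ are $\wt J$ and $\wt I$, and $\tau(A)=\|A-A_k\|_F$ is the best rank $k$ error. Our principal result uses no oversampling.

\begin{thmnum}[Theorem \ref{THM:Cross}]\label{A}
For every $\delta\in(0,1]$ there is a selector which returns exactly $k$ columns and $k$ rows of any matrix of rank at least $k$, and which satisfies
\[
\|A-CU^{-1}R\|_F\le (2k)^{O_\delta(1)}\,\tau(A)
\]
almost surely. If $A-\wt A$ has rank $r$, and any magnitude, then
\[
\E\big(|I\sd\wt I|+|J\sd\wt J|\big)=O(k^\delta r^{1-\delta}).
\]
\end{thmnum}

Neither bound involves the dimensions or the condition number of $A$, and the decomposition is exact when $\rank(A)=k$. Editing an entry is a rank one update, as is inserting, deleting or replacing a column or a row (with absent ones represented by zeros).

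Our second result treats perturbations of small norm and arbitrary rank.

\begin{thmnum}[Theorem \ref{THM:Volume} and Corollary \ref{COR:Noise}]\label{B}
Volume sampling of $k$ indices can be carried out for all $k$-dimensional subspaces with one seed so that
\[
\E|J\sd\wt J|\le 4\Big(k\sum_{i=1}^k\sin\theta_i\Big)^{1/2},
\]
where $\theta_i$ are the principal angles between the two subspaces. In particular, if $A$ has rank $k$ and $\wt A=A+E$, then sampling from the leading singular subspaces gives $\E|J\sd\wt J|\le6k\sqrt{\|E\|_2/\sigma_k(A)}$.
\end{thmnum}

When oversampling is allowed, the bounds become optimal.

\begin{thmnum}[Theorem \ref{THM:Relative} and Proposition \ref{PROP:Lower}]\label{C}
There are two selectors which return $O(k/\eps)$ columns and rows and a rank $k$ CUR approximation with squared error at most $(1+\eps)\tau(A)^2$. The expected number of changed indices is $O(\rank(A-\wt A))$ for the first, and
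\[
O\Big(\frac k\eps\cdot\frac{\|A-\wt A\|_F}{\tau(A)}\Big)
\]
for the second. The factor $k/\eps$ cannot be improved, even by selecting more columns.
\end{thmnum}

The proof of Theorem \ref{A} alternates two operations. A random rescaling of the columns pushes most leverage scores close to $0$ or $1$, and does not increase the rank of a perturbation. A stable reweighting, applied to the row space and then to its orthogonal complement, makes most of those scores exactly $0$ or $1$. Each round multiplies the distance between two runs by an absolute constant, and divides the number of undecided columns by a constant as large as we wish.

\subsection{Prior Works}

The accuracy of CUR approximations is well understood. With $k$ columns and rows, the error factor $k+1$ is attainable \cite{ZO,CK}. For relative error $1+\eps$, order $k/\eps$ columns and rows are sufficient and necessary \cite{BW,DV}. The stability analyses in \cite{HH,HHper,PN,Huang} concern the validity or the error of the approximation. To our knowledge, no bound of the form $o(k)$ on the number of changed indices was known for a selector with exactly $k$ columns and polynomial error.

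The formulation with a shared seed comes from work on sensitivity and Lipschitz continuity of algorithms \cite{VY,KY}. Two simple selectors give some perspective. The pivot columns of the row echelon form are stable under low-rank updates, but they can be arbitrarily ill conditioned. Independent sampling by ridge leverage scores \cite{CMM} is easily made stable with shared thresholds, but it oversamples by a logarithmic factor. Changes in the output over time have also been studied for matroid bases \cite{GTW}, where conditioning plays no role, and for graph sparsifiers with logarithmic oversampling \cite{ADKKP,GKPZZ}. Woodruff and Zhou \cite{WZ} bound the total movement of a low-rank approximating subspace, which need not be spanned by selected columns or rows.

The sampler in Theorem \ref{B} is that of \cite{HKPV}, known in numerical analysis as adaptive randomized pivoting \cite{CK}, run here on shared Poisson clocks. Its distribution and accuracy are known, and our contribution is the stability bound. The couplings of determinantal measures in \cite{Lyons,LT} are nonconstructive and depend on the pair of measures, so they do not define a selector.

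Our reweighting is a variant of the barrier method of \cite{BSS} in the randomized form of \cite{LS,CMP}. The supermartingale property of the barrier resolvents comes from the latter two works. We add a particular weight profile and a comparison of two runs on different inputs. The random rescaling is in the spirit of the isolation lemma \cite{MVV}.

\subsection{Layout}

Section \ref{SEC:Background} fixes notation. Sections \ref{SEC:Updates}, \ref{SEC:Noise} and \ref{SEC:Over} state Theorems \ref{A}, \ref{B} and \ref{C} precisely and derive them from three results on subspaces and positive matrices. Section \ref{SEC:Summary} compares the selectors and records their limitations. The three underlying results are proved in Sections \ref{SEC:ProofVolume}--\ref{SEC:ProofSubspace}.

\section{Background}\label{SEC:Background}

\subsection{Notations}

Throughout, $\K$ is $\mathbb R$ or $\mathbb C$, $[n]=\{1,\dots,n\}$, and $a\lesssim b$ means $a\le cb$ for an absolute constant $c$. The Euclidean norm of a vector is $|x|$, and $x_J$ is its restriction to $J$. The trace, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_2$. We often use $\sum_j|X_{jj}|\le\|X\|_1$.

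Inputs are fixed independently of the seed, and all probabilities refer to the seed. A tilde marks the objects of a second run with the same seed. Different calls to a subroutine within one run use independent parts of the seed.

The orthogonal projection onto a subspace $H\subset\K^n$ is $P_H$. For subspaces of equal dimension, set
\[
\rho(H,\wt H)=\dim H-\dim(H\cap\wt H).
\]
This is the number of nonzero principal angles $\theta_i$, and it equals $\rho(H^\perp,\wt H^\perp)$. The nonzero singular values of $P_H(\Id-P_{\wt H})$ are the nonzero numbers $\sin\theta_i$, and
\begin{equation}\label{EQ:Angles}
\|P_H-P_{\wt H}\|_1=2\sum_i\sin\theta_i\le2\rho(H,\wt H).
\end{equation}

\subsection{Interpolation sets and CUR decompositions}

We use the following characterization of exact decompositions.

\begin{theorem}[\cite{HHpersp}]\label{THM:CUR}
$A=CU^\dagger R$ if and only if $\rank(C)=\rank(R)=\rank(A)$.
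\end{theorem}

For $\dim H=|J|=k\geq1$, define
\[
\chi(H,J)=\sup_{0\ne x\in H}\frac{|x|}{|x_J|}.
\]
If this is finite, we call $J$ an \emph{interpolation set} for $H$, and we let $Z_{H,J}\,y$ be the unique $x\in H$ with $x_J=y_J$. The matrix $Z_{H,J}$ fixes $H$, its columns outside $J$ vanish, and its spectral norm is $\chi(H,J)$. For $k<n$,
\begin{equation}\label{EQ:Duality}
\chi(H,J)=\chi(H^\perp,J^c).
\end{equation}
Indeed, if $[V\ V_\perp]$ is unitary and $\ran V=H$, then the square matrices $V(J,:)$ and $V_\perp(J^c,:)$ both have least singular value $(1-\|V(J^c,:)\|_2^2)^{1/2}$.

\begin{lemma}\label{LEM:Cross}
Let $H\subset\ran A^*$ have dimension $k$, and let $J$ be an interpolation set for $H$. Then $G=\ran C$ has dimension $k$. If $I$ is an interpolation set for $G$, then $U$ is invertible, and
\begin{align*}
A-CU^{-1}R&=(\Id-Z_{G,I})(\Id-P_G)A,\\
\|(\Id-P_G)A\|_F&\le\|(\Id-Z_{H,J})(\Id-P_H)A^*\|_F.
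\end{align*}
\end{lemma}

\begin{proof}
The range of $C^*$ contains $\{x_J:x\in H\}=\K^J$, so $\rank C=k$. Hence $U=C(I,:)$ is invertible and $Z_{G,I}A=CU^{-1}R$, which gives the identity. The columns of $AZ_{H,J}^*$ lie in $G$, so $\|(\Id-P_G)A\|_F\le\|(\Id-Z_{H,J})A^*\|_F$. The inequality follows because $Z_{H,J}$ fixes $H$.
\end{proof}

\section{Stability under Low-Rank Updates}\label{SEC:Updates}

The core of Theorem \ref{A} is a statement about subspaces, proved in Section \ref{SEC:ProofSubspace}.

\begin{theorem}\label{THM:Subspace}
Let $1\le k\le n$ and $\delta\in(0,1]$. There are a number $a=e^{O(1/\delta)}$ and a selector which, given a $k$-dimensional subspace $H\subset\K^n$, almost surely returns an interpolation set $J$ for $H$, such that
\begin{enumerate}[(i)]
\item $\E\|Z_{H,J}Y\|_F\le(2k)^a\|Y\|_F$ for every fixed matrix $Y$ with $n$ rows;
\item $\E|J\sd\wt J|\lesssim k^\delta\rho(H,\wt H)^{1-\delta}$ for all $H\ne\wt H$.
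\end{enumerate}
\end{theorem}

A rank one update of $A$ can make all principal angles between the leading singular subspaces nonzero. We therefore apply Theorem \ref{THM:Subspace} to a Gaussian sketch, whose error we estimate as in \cite{HMT}.

\begin{theorem}\label{THM:Cross}
Let $\delta\in(0,1]$. There are a number $b=e^{O(1/\delta)}$ and a selector on the matrices in $\K^{m\times n}$ of rank at least $k$ with the following properties. Almost surely $|I|=|J|=k$, the matrix $U$ is invertible, and
\begin{equation}\label{EQ:CrossError}
\|A-CU^{-1}R\|_F\le(2k)^b\,\tau(A).
\end{equation}
If $\rank(A-\wt A)=r\ge1$, then $\E(|I\sd\wt I|+|J\sd\wt J|)\lesssim k^\delta r^{1-\delta}$.
\end{theorem}

\begin{proof}
Include a standard Gaussian matrix $\Omega\in\K^{m\times k}$ in the seed. The space $H=\ran(A^*\Omega)$ has dimension $k$ almost surely. Apply Theorem \ref{THM:Subspace} with parameter $\delta/2$ to $H$ to obtain $J$, and then to $G=\ran C$ to obtain $I$. Return these sets if \eqref{EQ:CrossError} holds with $b=2a+7$.

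Otherwise, start from a leading $k$-dimensional right singular subspace of $A$ and make both selections with Theorem \ref{THM:Volume} below. By Lemma \ref{LEM:Cross}, the expected squared error is then at most $(k+1)^2\tau(A)^2$. Repeat this until the error is at most $2(k+1)\tau(A)$, which implies \eqref{EQ:CrossError}.

We claim that this fallback is used with probability at most $3/k$. Let $Q$ contain the $k$ leading left singular vectors of $A$, so that $\Omega_1=Q^*\Omega$ is a $k\times k$ Gaussian matrix. Comparing $A^*$ with $A^*\Omega\Omega_1^{-1}Q^*$, whose range is $H$, gives
\[
\|(\Id-P_H)A^*\|_F\le\tau(A)+\|(A-A_k)^*\Omega\|_F\,\|\Omega_1^{-1}\|_F.
\]
By Markov's inequality, $\|(A-A_k)^*\Omega\|_F\le k\tau(A)$ except with probability $1/k$. The norm of each row of $\Omega_1^{-1}$ is distributed as $1/|g|$ for a standard Gaussian $g$, and $\Prob(|g|<k^{-2})\le k^{-2}$. So $\|\Omega_1^{-1}\|_F\le k^{5/2}$ except with probability $1/k$. When both bounds hold, $\|(\Id-P_H)A^*\|_F\le(2k)^4\tau(A)$. Given such an $\Omega$, Lemma \ref{LEM:Cross} and Theorem \ref{THM:Subspace}(i) bound the expected error by $(1+(2k)^a)^2(2k)^4\tau(A)$. One more use of Markov's inequality proves the claim.

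The fallback therefore contributes at most $4k\cdot6/k=24$ to the expected number of changes, and it suffices to compare the sets chosen first. We may assume $r\le k$. The kernel of $(A-\wt A)^*\Omega$ is mapped injectively into $H\cap\wt H$ by $A^*\Omega$. Hence $\rho(H,\wt H)\le r$ and
\[
\E|J\sd\wt J|\lesssim r(k/r)^{\delta/2}.
\]
Likewise, the vectors in $\ker(A-\wt A)$ supported on $J\cap\wt J$ are mapped injectively into $G\cap\wt G$ by $A$. Hence $\rho(G,\wt G)\le r+|J\sd\wt J|$. Theorem \ref{THM:Subspace}(ii) and Jensen's inequality give
\[
\E|I\sd\wt I|\lesssim k^{\delta/2}\big(r(k/r)^{\delta/2}\big)^{1-\delta/2}\le r(k/r)^\delta.\qedhere
\]
\end{proof}

\begin{remark}
The implied constants are absolute, so $\delta$ may depend on $k$. For large $k$, the choice $\delta=1/\log\log k$ gives $k^{o(1)}$ changes per rank one update with a quasi-polynomial error factor. Along any fixed sequence of updates, the bound holds at every step, and undoing an update restores the previous indices.
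\end{remark}

\section{Stability under Noise}\label{SEC:Noise}

Let the seed be a Poisson process of points $(t,j,u)$ in $(0,\infty)\times[n]\times[0,1]$, with intensity $dt\,du$ for each $j$. Given a $k$-dimensional subspace $H$, start with $J_0=\emptyset$, and let $P_t$ be the orthogonal projection onto $\{x\in H:x_{J_t}=0\}$. At the point $(t,j,u)$, add $j$ to the set if $u<(P_{t-})_{jj}$. Additions occur at rate $\tr P_t=k-|J_t|$, so the process ends with a set $J$ of size $k$. Its jump chain is the sampler of \cite{HKPV}. Thus $J$ has the volume sampling distribution $\Prob(J=S)=\det P_H(S,S)$.

\begin{theorem}\label{THM:Volume}
The set $J$ is an interpolation set for $H$, and $\E\|(\Id-Z_{H,J})Y\|_F^2\le(k+1)\|Y\|_F^2$ for every fixed $Y$. If $\dim\wt H=k$ and $\Delta=\|P_H-P_{\wt H}\|_1$, then
\[
\E|J\sd\wt J|\le\sqrt{8k\Delta},\qquad\Prob(J\ne\wt J)\le t\Delta+2ke^{-t}\quad\text{for all }t\ge0.
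\]
\end{theorem}

The proof is in Section \ref{SEC:ProofVolume}.

\begin{corollary}\label{COR:Noise}
Let $\wt A=A+E$, where $\rank(A)=k$ and $\nu=\|E\|_2/\sigma_k(A)\in(0,1]$. For each matrix, select columns and rows by applying the sampler above to its leading $k$-dimensional right and left singular subspaces. Then $\E|J\sd\wt J|$ and $\E|I\sd\wt I|$ are at most $6k\sqrt\nu$. With probability at least $1-8k\nu\log(e/\nu)$, we have $(\wt I,\wt J)=(I,J)$, and these sets give an exact CUR decomposition of $A$.
\end{corollary}

\begin{proof}
For the right singular subspaces,
\[
\|P_H(\Id-P_{\wt H})\|_2\le\frac{\|A(\Id-P_{\wt H})\|_2}{\sigma_k(A)}\le\frac{\sigma_{k+1}(\wt A)+\|E\|_2}{\sigma_k(A)}\le2\nu.
\]
Hence $\Delta\le4k\nu$, and the same holds on the left. Apply Theorem \ref{THM:Volume} with $t=\log(1/\nu)$, and then Theorem \ref{THM:CUR}.
\end{proof}

For comparison, \cite{HH} shows that DEIM applied to $\wt A$ gives valid indices for $A$ when $1/\nu\ge1+2^k\sqrt{k\max\{m,n\}/3}$. Here the indices are both valid and unchanged, with probability $0.99$, once $1/\nu$ exceeds a constant multiple of $k\log(2k)$.

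\section{Stability with Oversampling}\label{SEC:Over}

\subsection{Stable reweighting}

The next theorem is proved in Section \ref{SEC:ProofWeights}. It is used both here and in the proof of Theorem \ref{THM:Subspace}.

\begin{theorem}\label{THM:Weights}
There are an absolute constant $c_0$ and a randomized algorithm with a shared seed which assigns weights $w\in[0,\infty)^n$ to each $n\times n$ matrix $0\preceq K\preceq\Id$, such that, with $W=\diag(w)$,
\begin{enumerate}[(i)]
\item $\|K^{1/2}(W-\Id)K^{1/2}\|_2\le1/4$ almost surely;
\item $\E w_j\le1$, $w_j=0$ whenever $K_{jj}=0$, and $\E|\supp w|\le c_0\tr K$;
\item $\E\,\#\{j:w_j\ne\wt w_j\}\le c_0\|K-\wt K\|_1$.
\end{enumerate}
\end{theorem}

\subsection{Relative-error decompositions}

\begin{theorem}\label{THM:Relative}
Let $k\ge1$ and $\eps\in(0,1]$. There are two selectors on $\K^{m\times n}$, each of which almost surely returns sets with $|I|,|J|\lesssim k/\eps$ and a matrix $M$ of rank at most $k$ such that
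\[
\|A-CMR\|_F^2\le(1+\eps)\tau(A)^2.
\]
The first satisfies $\E(|I\sd\wt I|+|J\sd\wt J|)\lesssim\rank(A-\wt A)$. The second satisfies, when $\tau(A)>0$,
\[
\E\big(|I\sd\wt I|+|J\sd\wt J|\big)\lesssim\frac k\eps\cdot\frac{\|A-\wt A\|_F}{\tau(A)}.
\]
\end{theorem}

\begin{proof}
Put $d=k+k/\eps$ and $K_\lambda(A)=A^*(AA^*+\lambda\Id)^\dagger A$. This matrix is continuous and decreasing in $\lambda\ge0$, and its trace is at most $d$ at $\lambda=\eps\tau(A)^2/k$. The second selector uses this value of $\lambda$. The first uses the least $\lambda\ge0$ with $\tr K_\lambda(A)\le d$.

\emph{Selection.} Apply Theorem \ref{THM:Weights} to $K=K_\lambda(A)$. Accept $J=\supp w$ if its size is at most a threshold drawn uniformly from $[2c_0d,4c_0d]$, and otherwise try again with a new part of the seed. Each trial succeeds with probability at least $1/2$. Select $I$ from $A^*$ in the same way.

Let $\gamma=c_0\|K-\wt K\|_1$. In a single trial, the two supports differ in at most $\gamma$ indices in expectation. Exactly one of them is accepted with probability at most $\gamma/(2c_0d)$, and in that event the final outputs differ in at most $8c_0d$ indices. The expected number of trials reached by both runs is at most two. Therefore
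\begin{equation}\label{EQ:Retry}
\E|J\sd\wt J|\le10c_0\|K-\wt K\|_1.
\end{equation}

\emph{Accuracy.} Let $y\perp\ran C$ and $x=A^*y$, so that $Wx=0$. The SVD of $A$ shows that $x=K^{1/2}g$ for some $g$ with $|g|^2\le|x|^2+\lambda|y|^2$. Theorem \ref{THM:Weights}(i) gives $|x|^2\le\frac14(|x|^2+\lambda|y|^2)$. Thus $\|A-CC^\dagger A\|_2^2\le\lambda/3$, and similarly $\|A-AR^\dagger R\|_2^2\le\lambda/3$.

Set $X=CC^\dagger AR^\dagger R$. By Weyl's inequality, each of the two projections lowers every squared singular value by at most $\lambda/3$. With $M=C^\dagger X_kR^\dagger$ we have $CMR=X_k$, and
\[
\|A-X_k\|_F^2=\|A\|_F^2-\|X_k\|_F^2\le\tau(A)^2+k\lambda\le(1+\eps)\tau(A)^2.
\]

\emph{Stability.} By symmetry assume $\lambda\ge\wt\lambda$. For the second selector this makes $\tau(A)$ the larger of the two errors, which gives the stronger claim. For $\lambda>0$ put $B=A/\sqrt\lambda$ and $\wt B=\wt A/\sqrt\lambda$. Then
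\begin{multline}\label{EQ:Ridge}
K_\lambda(A)-K_\lambda(\wt A)\\=(\Id+\wt B^*\wt B)^{-1}\big[(B-\wt B)^*B+\wt B^*(B-\wt B)\big](\Id+B^*B)^{-1}.
\end{multline}
The remaining difference $F=K_{\wt\lambda}(\wt A)-K_\lambda(\wt A)$ is positive semidefinite.

Let $r=\rank(A-\wt A)$. The matrix \eqref{EQ:Ridge} has rank at most $2r$ and spectral norm at most $1$. Its trace norm is thus at most $2r$, and this extends to $\lambda=0$ by continuity. For the first selector, either $F=0$ or $\tr K_\lambda(A)=d\ge\tr K_{\wt\lambda}(\wt A)$. In both cases $\tr F\le2r$, so $\|K-\wt K\|_1\le4r$.

For the second selector, $\|B(\Id+B^*B)^{-1}\|_F^2\le\tr K_\lambda(A)\le d$, and the same bound holds for $\wt B$. The trace norm of \eqref{EQ:Ridge} is therefore at most
\[
2\sqrt{d/\lambda}\,\|A-\wt A\|_F\le2d\,\|A-\wt A\|_F/\tau(A).
\]
Since $K_\lambda(\wt A)\succeq(\wt\lambda/\lambda)K_{\wt\lambda}(\wt A)$ and $\tau$ is $1$-Lipschitz, we also have $\tr F\le(1-\wt\lambda/\lambda)d\le2d\|A-\wt A\|_F/\tau(A)$. Both claims now follow from \eqref{EQ:Retry}.
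\end{proof}

\subsection{Optimality}

The following lower bound moves the example of Deshpande and Vempala \cite{DV} continuously from one group of columns to another.

\begin{proposition}\label{PROP:Lower}
Let $k,s\ge1$ and $0<\eps\le1/4$. There are $m,n$ with the following property. Suppose a selector on $\K^{m\times n}$ returns at most $s$ columns, and that for each $A$ it achieves $\|A-CC^\dagger A\|_F^2\le(1+\eps)\tau(A)^2$ with probability at least $1/2$. Then there are matrices with $\|A-\wt A\|_F/\tau(A)$ positive and arbitrarily small for which
\[
\E|J\sd\wt J|\ge\frac{k}{16\pi\eps}\cdot\frac{\|A-\wt A\|_F}{\tau(A)}.
\]
\end{proposition}

\begin{proof}
Let $p=\lceil\eps^{-2}\rceil$, and let $G$ be the direct sum of $k$ copies of the $(p+1)\times p$ matrix with columns $e_0+e_j$. Then $\tau^2:=\tau(G)^2=k(p-1)$ and $\|G\|_F\le2\tau$. If we select $c_i$ columns from the $i$-th copy and $c=\sum_i c_i$, then the squared projection error is
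\[
\sum_{i=1}^k(p-c_i)\Big(1+\frac1{c_i+1}\Big)\ge\tau^2-c+\frac{pk^2}{c+k}.
\]
This exceeds $(1+\eps)\tau^2$ when $c\le k/(4\eps)$.

Let $A^{(i)}$ consist of $N\ge1+16\eps s/k$ column blocks, with $G$ in block $i$ and zeros elsewhere. In expectation, the output for $A^{(i)}$ has at least $k/(8\eps)$ indices in block $i$. For some $i\ne1$, the output for $A^{(1)}$ has at most $k/(16\eps)$ indices there in expectation. These two outputs thus have expected distance at least $k/(16\eps)$. The path $A^{(1)}\cos t+A^{(i)}\sin t$, $0\le t\le\pi/2$, has constant singular values and length at most $\pi\tau$. Subdivide it finely and apply the triangle inequality.
\end{proof}

A deterministic selector with this accuracy must jump somewhere on the same path, so it satisfies no Lipschitz bound.

\section{Summary of Complexities}\label{SEC:Summary}

Table \ref{TAB} collects the results. The error factor is the ratio of the Frobenius error to $\tau(A)$. For volume sampling it is a root mean square bound for the column approximation $CC^\dagger A$, and in the other rows it holds almost surely.

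\begin{table}[h]
\begin{tabular}{|c|c|c|c|c|}
\hline
\# Cols, Rows&Error Factor&Perturbation $E$&Changes&Ref\\\hline
$k$&$(2k)^{O_\delta(1)}$&rank $r$&$O(k^\delta r^{1-\delta})$&Thm \ref{THM:Cross}\\\hline
$k$&$\sqrt{k+1}$&$\|E\|_2=\nu\sigma_k(A)$&$O(k\sqrt\nu)$&Cor \ref{COR:Noise}\\\hline
$O(k/\eps)$&$1+\eps$&rank $r$&$O(r)$&Thm \ref{THM:Relative}\\\hline
$O(k/\eps)$&$1+\eps$&$\|E\|_F=\nu\tau(A)$&$O(\nu k/\eps)$&Thm \ref{THM:Relative}\\\hline
\end{tabular}
\caption{Size, accuracy and expected number of changed indices. The stability bound in the second row assumes $\rank(A)=k$.}\label{TAB}
\end{table}

With probability $1-\theta$, each selector uses a number of operations polynomial in $m$, $n$ and $1/\theta$ (see Remark \ref{REM:Time}). This count is in exact arithmetic, with SVDs, elementary functions and scalar root finding taken as available operations.

The sampler of Theorem \ref{B} is practical and has small constants. The constants in our proofs of Theorems \ref{A} and \ref{C} are very large, so those results are asymptotic. We do not know whether exactly $k$ columns and polynomial error are compatible with $O(1)$ changes per rank one update, or whether the square root in Theorem \ref{B} is necessary.

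\section{Proof of Theorem \ref{THM:Volume}}\label{SEC:ProofVolume}

Write $P=P_H$ and set $\Gamma_0=\Id$. When $j$ is added at time $t$, the projection is multiplied on the left by
\[
\Id-\frac{P_{t-}e_je_j^*}{(P_{t-})_{jj}}.
\]
Multiply $\Gamma_{t-}$ on the left by the same matrix to obtain $\Gamma_t$. By induction, $\Gamma_tP=P_t$, the rows of $\Gamma_t$ indexed by $J_t$ vanish, and $\Gamma_t-\Id$ has range in $H$ and nonzero columns only in $J_t$. At the end $P_t=0$, so $J$ is an interpolation set and $\Gamma_\infty=\Id-Z_{H,J}$. The process has finitely many states, so all expectations below are finite.

Fix $z$ and let $y=\Gamma_tz$. Summing the possible jumps of $|y|^2$ against their rates gives
\[
-2y^*P_ty+\sum_{j:(P_t)_{jj}>0}|y_j|^2\le|y|^2.
\]
When $i$ indices remain to be chosen the total rate is $i$, so the next addition multiplies $|y|^2$ by at most $1+1/i$ in expectation. The product of these factors is $k+1$, which proves the accuracy bound. The jumps of $P_t$, summed against their rates, give $-P_t$, so $\E P_t=e^{-t}P$. Consequently,
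\begin{equation}\label{EQ:Growth}
\E|\Gamma_tz|^2\le e^t|z|^2\quad(z\in\K^n),\qquad\E|\Gamma_tz|^2=e^{-t}|z|^2\quad(z\in H).
\end{equation}

Now compare two runs. Write $P-\wt P=P(\Id-\wt P)-(\Id-P)\wt P$ and expand both terms in their SVDs. The left singular vectors of the first lie in $H$, and the right singular vectors of the second lie in $\wt H$. When the Cauchy--Schwarz inequality is applied to each rank one summand, the two exponentials in \eqref{EQ:Growth} cancel. Hence
\begin{equation}\label{EQ:Source}
\E\|\Gamma_t(P-\wt P)\wt\Gamma_t^*\|_1\le2\sum_i\sin\theta_i=\Delta.
\end{equation}
On the other hand,
\[
\Gamma_t(P-\wt P)\wt\Gamma_t^*=P_t-\wt P_t+P_t(\wt\Gamma_t-\Id)^*-(\Gamma_t-\Id)\wt P_t.
\]
The rows of $\wt P_t$ indexed by $\wt J_t$ vanish, so the last term has rank at most $|J_t\setminus\wt J_t|$. Similarly, the term before it has rank at most $|\wt J_t\setminus J_t|$. Since $\|P_t-\wt P_t\|_2\le1$, Weyl's inequalities for singular values yield
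\begin{equation}\label{EQ:Rate}
\|P_t-\wt P_t\|_1\le|J_t\sd\wt J_t|+\|\Gamma_t(P-\wt P)\wt\Gamma_t^*\|_1.
\end{equation}

Points accepted by exactly one run arrive at rate $\sum_j|(P_t-\wt P_t)_{jj}|\le\|P_t-\wt P_t\|_1$. Thus $f(t)=\E|J_t\sd\wt J_t|$ satisfies $f'\le f+\Delta$, and $f(t)\le\Delta e^t$. After time $t$, each run adds $ke^{-t}$ indices in expectation. Therefore
\[
\E|J\sd\wt J|\le\Delta e^t+2ke^{-t}.
\]
For $\Delta>0$, the choice $e^t=\sqrt{2k/\Delta}\ge1$ gives the first bound. The case $\Delta=0$ is trivial.

Until the first disagreement, the first term on the right of \eqref{EQ:Rate} is zero. By \eqref{EQ:Source}, a disagreement occurs before time $t$ with probability at most $t\Delta$. The probability that either run is unfinished at time $t$ is at most $2ke^{-t}$. This gives the second bound.\qed

\section{Proof of Theorem \ref{THM:Weights}}\label{SEC:ProofWeights}

\subsection{The process}

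Fix $\eta=1/8$ and $L=68$. For $x\ge0$ and $u>0$, define
\[
\omega(x,u)=\begin{cases}1/(Lu),&x\le u\le e^Lx,\\0,&\text{otherwise}.\end{cases}
\]
Then $x\,\omega(x,u)\le1/17$, and $\int\omega(x,u)\,du=1$ for $x>0$. For $x,\wt x>0$, the $L^1$ distance between $\omega(x,\cdot)$ and $\omega(\wt x,\cdot)$ is at most $\frac2L|\log(x/\wt x)|$. The geometric mean is at most the logarithmic mean, so for all $x,\wt x\ge0$,
\begin{equation}\label{EQ:Profile}
\sqrt{x\wt x}\int|\omega(x,u)-\omega(\wt x,u)|\,du\le\frac2L|x-\wt x|.
\end{equation}
The small factor $2/L$ is what will stop the cascade of changes.

Let $V=K^{1/2}$. We construct $W(t)=\diag(w(t))$ for $0\le t\le1$, starting from $W(0)=0$. For $\sigma\in\{+1,-1\}$, put
\[
D_\sigma=\sigma(W-t\,\Id)+\eta t\,\Id,\qquad Y_\sigma=\eta\,\Id+VD_\sigma V,\qquad M_\sigma=VY_\sigma^{-1}V,
\]
and let $x_j=(M_+)_{jj}+(M_-)_{jj}$ and $X=\sum_jx_j$. The seed is a Poisson process on $(0,1]\times[n]\times(0,\infty)$ with intensity $dt\,du$ for each $j$. At the point $(t,j,u)$, increase $w_j$ by $\omega(x_j(t-),u)$. The output is $w(1)$.

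While both $Y_\sigma$ are positive definite, $x_j=0$ if and only if $K_{jj}=0$. Such a weight is never increased, and $M_\sigma e_j=0$ for such $j$.

\begin{lemma}\label{LEM:OneRun}
Almost surely, the process is defined on all of $[0,1]$, has finitely many jumps, and keeps both $Y_\sigma$ positive definite. Moreover, $\E X(t)\le16\tr K$ for all $t$. For every stopping time $t\le1$,
\begin{equation}\label{EQ:Future}
\E\Big[\int_t^1\sum_\sigma|M_\sigma(s)e_j|^2\,ds\ \Big|\ \mathcal F_t\Big]\le16\,x_j(t),
\end{equation}
where $\mathcal F$ is the filtration of the seed. Finally, with $\Gamma_\sigma=\Id-M_\sigma D_\sigma$, every fixed $z$ satisfies
\begin{equation}\label{EQ:Transport}
\E\int_0^1|\Gamma_\sigma(s)z|^2\,ds\le2|z|^2.
\end{equation}
\end{lemma}

\begin{proof}
We fix $\sigma$ and suppress it. Increasing $w_j$ by $\omega$ preserves $Y\succ0$, because $\omega M_{jj}\le1/17$. By the Sherman--Morrison formula, it replaces $M$ by
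\begin{equation}\label{EQ:Jump}
M-\beta Me_je_j^*M\preceq\tfrac{17}{16}M,\qquad\text{where}\quad\beta=\frac{\sigma\omega}{1+\sigma\omega M_{jj}}\ge\sigma\omega-\frac\omega{16}.
\end{equation}

First stop the process when $X$ reaches a level $B$. Until then only the finitely many points with $u\le e^LB$ matter. The matrix $Y$ cannot become singular without $X$ tending to infinity, since $Y$ acts as $\eta\,\Id$ on $\ker V$ and preserves $\ran V$. The condition $Y_-\succ0$ keeps the weights bounded. Thus the stopped process is well defined, and Dynkin's formula applies to all functions used below.

Let $\LL$ be the generator, that is, the time derivative plus the jumps integrated against their intensity. Between jumps, $\partial_tM=-(\eta-\sigma)M^2$. For $K_{jj}\ne0$, \eqref{EQ:Jump} gives
\[
\kappa_j:=\eta-\sigma+\int\beta\,du\ge\frac1{16}.
\]
It follows that
\begin{equation}\label{EQ:Generator}
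\LL M=-\sum_{j:K_{jj}\ne0}\kappa_jMe_je_j^*M\preceq-\frac1{16}M^2.
\end{equation}
So the stopped $X$ is a nonnegative supermartingale starting at $16\tr K$. It reaches $B$ with probability at most $16\tr K/B$. Letting $B\to\infty$ proves that the process exists. Fatou's lemma gives the bound on $\E X(t)$, and it gives \eqref{EQ:Future} from the $(j,j)$ entry of \eqref{EQ:Generator}.

For \eqref{EQ:Transport}, consider $G=D-DMD=D\Gamma$. Between jumps, $\partial_tG=(\eta-\sigma)\Gamma^*\Gamma$. A jump at $j$ replaces $\Gamma$ by $\Gamma-\beta Me_je_j^*\Gamma$, and hence replaces $G$ by $G+\beta\Gamma^*e_je_j^*\Gamma$. The function
\[
F=z^*DMDz=z^*Dz-z^*Gz
\]
is nonnegative and vanishes at time $0$. Its generator is
\[
\LL F=\sum_{j:K_{jj}\ne0}\big(\eta|z_j|^2-\kappa_j|(\Gamma z)_j|^2\big)\le\frac18|z|^2-\frac1{16}|\Gamma z|^2.
\]
Both steps use that $(\Gamma z)_j=z_j$ when $K_{jj}=0$. Dynkin's formula and Fatou's lemma now give \eqref{EQ:Transport}.
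\end{proof}

At $t=1$, the conditions $Y_\pm\succ0$ imply $\pm V(W-\Id)V\preceq\eta(\Id+K)\preceq\frac14\Id$, which is (i). The compensation formula for Poisson processes gives $\E w_j\le1$. It also bounds the expected number of jumps by $e^L\,\E\int_0^1X\,dt\le16e^L\tr K$. This proves (ii).

\subsection{Comparison of two runs}

Set
\[
Q=\E\int_0^1\sum_j|x_j-\wt x_j|\,dt,
\]
which is finite by Lemma \ref{LEM:OneRun}. The definitions give $\Gamma_\sigma K=\eta M_\sigma$. Expanding $\Gamma_\sigma(K-\wt K)\wt\Gamma_\sigma^*$ with this identity, we find
\[
M_\sigma-\wt M_\sigma=8\,\Gamma_\sigma(K-\wt K)\wt\Gamma_\sigma^*-\sigma M_\sigma(W-\wt W)\wt M_\sigma.
\]
With $g_j=\sum_\sigma|M_\sigma e_j|\,|\wt M_\sigma e_j|$, it follows that
\begin{equation}\label{EQ:Q}
Q\le8\sum_\sigma\E\int_0^1\|\Gamma_\sigma(K-\wt K)\wt\Gamma_\sigma^*\|_1\,ds+\E\int_0^1\sum_j|w_j-\wt w_j|\,g_j\,ds.
\end{equation}
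Expand $K-\wt K$ in its eigenvectors, and use the Cauchy--Schwarz inequality and \eqref{EQ:Transport}. This bounds the first term by $32\|K-\wt K\|_1$.

Let $\omega$ and $\wt\omega$ be the increments of the two runs at a point $(t,j,u)$. The second term in \eqref{EQ:Q} is at most
\[
\E\sum_{(t,j,u)}|\omega-\wt\omega|\int_t^1g_j(s)\,ds.
\]
The points at which either run jumps occur at a sequence of stopping times. At each of them, the Cauchy--Schwarz inequality, \eqref{EQ:Future} and \eqref{EQ:Jump} give
\[
\E\Big[\int_t^1g_j(s)\,ds\ \Big|\ \mathcal F_t\Big]\le16\sqrt{x_j(t)\wt x_j(t)}\le17\sqrt{x_j(t-)\wt x_j(t-)}.
\]
By the compensation formula and \eqref{EQ:Profile}, the second term is therefore at most
\[
17\,\E\int_0^1\sum_j\sqrt{x_j\wt x_j}\int|\omega(x_j,u)-\omega(\wt x_j,u)|\,du\,dt\le\frac{34}LQ=\frac Q2.
\]
We conclude that $Q\le64\|K-\wt K\|_1$.

If $w_j(1)\ne\wt w_j(1)$, then $\omega\ne\wt\omega$ at some point with index $j$. The set of $u$ with $\omega(x,u)\ne\omega(\wt x,u)$ has measure at most $(1+e^L)|x-\wt x|$. The expected number of such points is thus at most $(1+e^L)Q$. This proves (iii), and the theorem holds with $c_0=64(1+e^L)$.\qed

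\begin{remark}\label{REM:Time}
With probability $1-\theta$, the process stays below $B=16n/\theta$. It then depends only on the points with $u\le e^LB$, whose expected number is $O(n^2/\theta)$. Each point requires two matrix inversions. Since $X$ is convex in $t$ between points, the conditions $Y_\sigma\succ0$ and $X<B$ need only be checked at the points and at $t=1$. If they fail, one repeats the computation with the same seed and a larger $B$.
\end{remark}

\section{Proof of Theorem \ref{THM:Subspace}}\label{SEC:ProofSubspace}

The case $k=n$ is trivial, so let $k<n$. We use a parameter $\Lambda\ge1$ to be chosen at the end. It is essential that no implied constant depends on $\Lambda$. For a subspace $H$ and a set $T\subset[n]$, write $\mu(H,T)=\sum_{j\in T}(P_H)_{jj}$.

\subsection{Pruning}

Let $H$ be a nonzero subspace of any dimension, and let $\Pi_T$ be the coordinate projection onto $T\subset[n]$. To \emph{prune $H$ on $T$}, apply Theorem \ref{THM:Weights} to
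\[
K=\tfrac12\big(\Pi_TP_H\Pi_T+\Lambda^{-1}\Pi_T\big).
\]
Let $D$ be diagonal, with $D_{jj}=\sqrt{w_j}$ for $j\in T$ and $D_{jj}=1$ otherwise. The result is the subspace $DH$ and the set of \emph{survivors} $T'=\supp w\subset T$.

\begin{lemma}\label{LEM:Prune}
Pruning has the following properties.
\begin{enumerate}[(i)]
\item $\dim DH=\dim H$, and $\chi(H,J)^2\le6\Lambda\,\chi(DH,J)^2$ whenever $|J|=\dim H$.
\item $\E|T'|\le c_0(\mu(H,T)+|T|/\Lambda)$ and $\E\mu(DH,T)\le2\mu(H,T)$.
\item If $\dim\wt H=\dim H$, then $\E[\rho(DH,\wt D\wt H)+|T'\sd\wt T'|]\lesssim\rho(H,\wt H)+|T\sd\wt T|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in H$. Since $\Pi_TP_H\Pi_T\preceq2K$, we can write $\Pi_Tx=K^{1/2}g$ with $|g|^2\le2|x|^2$. Then $|Dx|^2-|x|^2=g^*K^{1/2}(W-\Id)K^{1/2}g$, and Theorem \ref{THM:Weights}(i) gives
\begin{equation}\label{EQ:Lower}
|x|^2\le2|Dx|^2.
\end{equation}
It also gives $w_jK_{jj}\le\|K^{1/2}WK^{1/2}\|_2\le5/4$. As $K_{jj}\ge1/(2\Lambda)$ on $T$, we obtain $\|D\|_2^2\le3\Lambda$. These two bounds prove (i).

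For (ii), recall that $(P_H)_{jj}=\max_{0\ne x\in H}|x_j|^2/|x|^2$. By \eqref{EQ:Lower}, $(P_{DH})_{jj}\le2w_j(P_H)_{jj}$ for $j\in T$. Now apply Theorem \ref{THM:Weights}(ii).

For (iii), the triangle inequality and \eqref{EQ:Angles} give $\|K-\wt K\|_1\le\rho(H,\wt H)+2|T\sd\wt T|$. Let $F$ be the union of $T\sd\wt T$ and $\{j:w_j\ne\wt w_j\}$. Then $T'\sd\wt T'\subset F$, and $D$ and $\wt D$ agree outside $F$. The space $\{x\in H\cap\wt H:x_F=0\}$ is mapped injectively into $DH\cap\wt D\wt H$ by $D$. Therefore
\begin{equation}\label{EQ:RankStep}
\rho(DH,\wt D\wt H)\le\rho(H,\wt H)+|F|.
\end{equation}
Theorem \ref{THM:Weights}(iii) bounds $\E|F|$ as required.
\end{proof}

\subsection{One round}

Call an index $j$ \emph{forced} for $H$ if $e_j\in H$, and \emph{excluded} if $e_j\perp H$. Every interpolation set contains all forced indices and no excluded ones. A \emph{state} is a pair $(H,N)$ in which $\dim H=k$ and every index outside $N$ is forced or excluded. The distance between two states is
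\[
\Delta=\rho(H,\wt H)+|N\sd\wt N|.
\]
A round transforms $(H,N)$ into $(H^+,N^+)$ in four steps.
\begin{enumerate}[1.]
\item Draw $h_1,\dots,h_n$ independently and uniformly from $[0,\Lambda]$. Set $H'=\diag(e^{h_j/2})H$ and $\ell_j=(P_{H'})_{jj}$.
\item Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Set $S=\{j\in N:u_j<\ell_j\}$ and $T=N\setminus S$.
\item Prune $H'$ on $T$, obtaining a subspace $H''$ and survivors $T'$.
\item Prune $(H'')^\perp$ on $S$, with survivors $S'$. Let $H^+$ be the orthogonal complement of the resulting subspace, and let $N^+=S'\cup T'$.
\end{enumerate}
A diagonal scaling with nonzero $j$-th entry preserves a forced or excluded status of $j$, and taking orthogonal complements exchanges the two. Hence indices outside $N$ keep their status. Those in $T\setminus T'$ become excluded, and those in $S\setminus S'$ become forced. So $(H^+,N^+)$ is a state.

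\begin{lemma}\label{LEM:Round}
There is an absolute constant $c_1\ge e$ such that
\[
\E|N^+|\le\frac{c_1}\Lambda|N|,\qquad\E\Delta^+\le c_1\Delta,
\]
and almost surely $\chi(H,J)\le e^{3\Lambda}\chi(H^+,J)$ for every $J$ of size $k$.
\end{lemma}

\begin{proof}
Let $v_j^*$ be the rows of a matrix whose columns form a basis of $H$. Then
\[
\ell_j=e^{h_j}v_j^*\Big(\sum_ie^{h_i}v_iv_i^*\Big)^{-1}v_j,\qquad\frac{\partial\ell_j}{\partial h_j}=\ell_j(1-\ell_j).
\]
Since $0\le\ell_j\le1$, integration over $h_j$ gives $\E\,\ell_j(1-\ell_j)\le1/\Lambda$. Therefore
\[
\E\mu(H',T)=\E\sum_{j\in N}\ell_j(1-\ell_j)\le|N|/\Lambda.
\]
The projections onto $H'$ and $H''$ have the same trace and the same diagonal outside $N$. Thus $\mu(H'',N)=\sum_{j\in N}\ell_j$, and
\[
\mu((H'')^\perp,S)-\mu(H'',T)=|S|-\sum_{j\in N}\ell_j.
\]
The right side has mean zero. By Lemma \ref{LEM:Prune}(ii), $\E\mu((H'')^\perp,S)=\E\mu(H'',T)\le2|N|/\Lambda$. Applying the same lemma to both sets of survivors gives $\E|N^+|\le4c_0|N|/\Lambda$.

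Next compare two states. Step 1 applies the same invertible map to both subspaces, so it preserves $\rho$ however large $\Lambda$ is. In Step 2, \eqref{EQ:Angles} gives
\[
\E\big(|S\sd\wt S|+|T\sd\wt T|\big)\le|N\sd\wt N|+2\,\E\sum_j|\ell_j-\wt\ell_j|\le4\Delta.
\]
Taking complements preserves $\rho$, so two applications of Lemma \ref{LEM:Prune}(iii) give $\E\Delta^+\lesssim\Delta$.

Finally, $\chi(H,J)\le e^{\Lambda/2}\chi(H',J)$. By Lemma \ref{LEM:Prune}(i) and \eqref{EQ:Duality}, Steps 3 and 4 each contribute a further factor of at most $\sqrt{6\Lambda}$. The product is $6\Lambda e^{\Lambda/2}\le e^{3\Lambda}$.
\end{proof}

\subsection{The selector}

Choose
\[
\Lambda=c_1^{1/\delta},\qquad q=\lceil\delta\log k/\log c_1\rceil\le2\log(2k).
\]
Apply Theorem \ref{THM:Weights} to $P_H$, and set $D_0=W^{1/2}$, $H_0=D_0H$ and $N_0=\supp w$. We have $|x|^2\le2|D_0x|^2$ on $H$, and all indices outside $N_0$ are excluded for $H_0$. Thus $(H_0,N_0)$ is a state with $\E|N_0|\le c_0k$. Perform $q$ rounds to obtain states $(H_i,N_i)$ for $1\le i\le q$. Let $J$ be the output of Theorem \ref{THM:Volume} for $H_q$.

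\emph{Proof of (i).} Since $J\subset N_0$, the columns of $Z_{H_q,J}$ outside $N_0$ vanish. Given the rounds, each remaining column has expected squared norm at most $2+2(k+1)\le6k$, by Theorem \ref{THM:Volume}. Hence $\E\chi(H_q,J)^2\le6c_0k^2$. Lemma \ref{LEM:Round} gives $\chi(H_0,J)\le(2k)^{6\Lambda}\chi(H_q,J)$. For $x\in H$,
\[
|x|\le\sqrt2\,|D_0x|\le\sqrt2\,\chi(H_0,J)\,|(D_0x)_J|.
\]
So $J$ is an interpolation set for $H$, and $\|Z_{H,J}Y\|_F\le\sqrt2\,\chi(H_0,J)\|D_0Y\|_F$. Since $\E w_j\le1$, we have $\E\|D_0Y\|_F^2\le\|Y\|_F^2$. The Cauchy--Schwarz inequality gives
\[
\E\|Z_{H,J}Y\|_F\le\sqrt{12c_0}\;k\,(2k)^{6\Lambda}\|Y\|_F.
\]
This is (i) with $a=6\Lambda+O(1)=e^{O(1/\delta)}$.

\emph{Proof of (ii).} Let $r=\rho(H,\wt H)$, so that $1\le r\le k$. By Theorem \ref{THM:Weights}(iii), \eqref{EQ:Angles} and the argument for \eqref{EQ:RankStep}, the initial states satisfy $\E\Delta_0\lesssim r$.

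Fix $0\le i\le q$. Indices outside $N_i\cup\wt N_i$ keep their status in both runs from round $i$ on. Such an index belongs to $J\sd\wt J$ only if it is forced in one run and excluded in the other. It then contributes $1$ to $\sum_j|(P_{H_i}-P_{\wt H_i})_{jj}|$, and this sum is at most $2\Delta_i$. Lemma \ref{LEM:Round} now gives
\[
\E|J\sd\wt J|\le\E\big(|N_i|+|\wt N_i|+2\Delta_i\big)\lesssim c_1^{\,i}\big(k\Lambda^{-i}+r\big).
\]
Take $i=\lceil\delta\log(k/r)/\log c_1\rceil\le q$. Then $k\Lambda^{-i}\le r$ and $c_1^{\,i}\le c_1(k/r)^\delta$. Therefore $\E|J\sd\wt J|\lesssim k^\delta r^{1-\delta}$.\qed

\end{document}
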